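# How Far Must Queries Reach to Extract Features from a Superposition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu recently showed that the nonlinear features of $f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$ on $\mathbb R^d$ can be extracted from noisy queries in polynomial time, even when $n>d$. That algorithm describes $f$ on a ball of radius $R$, but it queries $f$ far outside the ball. We show that this is unavoidable and determine how far the queries must go.

Suppose the responses are $L$-Lipschitz, the directions are $\gamma$-separated, and we want every feature that is $\Delta$-far from affine on $[-R,R]$. When the parameters are polynomial in $n$ and $d\ge\log_2n+1$, the optimal query radius is
$$\Theta\Big(\frac{LR^2}{\gamma\Delta}\sqrt{d\log n}\Big).$$
Below this order, polynomially many adaptive queries may reveal nothing. A new polynomial-time algorithm attains it with nonadaptive queries. The function itself is determined by queries of the much smaller radius $O(R+R\sqrt{d/\log n})$. However, turning nearby queries into a short sum of Lipschitz features is NP-hard.

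## 1 Introduction

A sum of ridge functions is a basic model for a network that represents features linearly. If there are more features than dimensions, they are said to be in *superposition*. Liu [Liu25] proved that superposition does not prevent their extraction. Given Lipschitz responses and separated directions, an efficient algorithm finds all nonlinear features and approximates the function on a prescribed ball.

That theorem uses a resource that its statement does not record. The queries have norm about $\ell\sqrt d$, where $\ell$ is an unspecified large polynomial in all the parameters, and the oracle must be accurate at that distance. A trained model may resemble a sum of features only near its data, and an interface may reject large inputs. We call the largest norm of a query the *reach* of the algorithm.

> **Question.** What reach is needed to extract the features? Is less enough if we only want the function?

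Some extra reach is clearly needed. The response $\sigma(t)=2\Delta\min(t^2,r^2)/R^2$, with $r=LR^2/(4\Delta)\ge R$, is $L$-Lipschitz and $\Delta$-far from affine on $[-R,R]$. Summing it over any orthonormal basis gives the same function on the ball of radius $r$. The issue is how the dimension, the separation and the number of features enlarge this radius.

**Main Result.** We show that the answer for identifying features is
$$\rho^\star=\frac{LR^2}{\gamma\Delta}\sqrt{d\log n},$$
up to a constant factor. An algorithm with reach $\rho^\star/K$ needs $n^{\Omega(K^2)}$ queries once $K$ exceeds a constant (Theorem 1). Reach $O(\rho^\star)$ suffices in polynomial time (Theorem 2). This is the limit to which the identifiability theorem of [Liu25] can be localized.

**Note on Function Recovery.** To approximate $f$ within $\alpha$ from polynomially many queries, no more reach is needed than for a single feature (Theorem 3). The algorithm of [Liu25] does more, because it efficiently outputs a short sum of features. We show that for this task, with Lipschitz outputs, the reach must grow like $1/\alpha$, up to a fixed power of $n$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 4).

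> **Takeaway.** Nearby queries determine the function. Distant queries are needed both to determine its features and to compute a short decomposition efficiently.

**High Level Approach.** For the lower bound, we place features at the words of a binary code, choose signs that cancel all low-order Taylor terms, and hide the result in a random subspace. For the upper bound, we evaluate the gradient on a random parallelepiped of logarithmic dimension and take its Walsh–Hadamard transform. Each nonlinear feature has a noticeable chance of dominating one coefficient.

### 1.1 Related Work

**Query learning of ridge functions.** The closest work is [Liu25]. We take from it the model, the Gaussian Fourier formula (Fact 4.1), and the idea of smoothing and differentiating to get bounded responses. Query algorithms for ReLU networks appear in [CKM21].

Recovery of a single ridge or multi-index function from queries in a ball is studied in [FSV12, MUV15, ZMR21]. It is known from this literature that one ridge function can hide in a spherical cap, and the easy half of Theorem 3 is that argument. Cancellation among ridge functions is classical [Log75, Pin15]. We know of no earlier result determining the query radius for a superposition.

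**Resolution limits.** Regev and Vijayaraghavan [RV17] showed that $\sqrt{\log n}$ is the critical separation for learning mixtures of $n$ spherical Gaussians. Their lower bound matches moments in logarithmic dimension by a pigeonhole argument. We use the same principle with a construction from standard coding theory [MS77].

For finitely many frequencies, [Moi15] gives a sharp threshold in one dimension and [HK15] gives an algorithm in high dimensions. An arbitrary Lipschitz response occupies a whole line of frequencies, and all these lines meet at the origin, so those algorithms do not apply directly.

**Other tools.** Querying all signed sums of a few random vectors is a real analogue of the subset-sum proof of the Goldreich–Levin theorem [GL89], usually credited to Rackoff. Lemma 4.3 rests on the inequality between trace, rank and Frobenius norm; see [Alo09]. The same inequality is applied to Gaussian difference kernels of exponential sums in [SSE26, §3.2].

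**Hardness.** Fitting a shallow network to a worst-case data set is NP-hard [GKMR21], but in our setting the learner chooses its own queries. Our reduction is closer to the hardness of decomposing a matrix as low rank plus diagonal [TVX22]. The role of the free diagonal is played by features that the learner is forced to include.

## 2 Preliminaries

Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $B(r)$ is the centered Euclidean ball of radius $r$. We write $\sin(u,v)$ for the sine of the angle between the lines through $u$ and $v$. For unit vectors, $\|uu^\top-vv^\top\|_F=\sqrt2\sin(u,v)$, so the sine satisfies the triangle inequality.

We use three standard tail bounds [Bal97, Ver18]. Let $Z\sim\mathcal N(0,I_d)$, let $v$ be a uniform unit vector, and let $P$ be a uniform $r\times d$ matrix with orthonormal rows. There is an absolute $C_0$ such that, for fixed $x$ and $t\ge0$,
$$\Pr[\|Z\|>\sqrt d+t]\le e^{-t^2/2},\qquad \Pr[v^\top x>t\|x\|]\le e^{-dt^2/2},\tag{1}$$
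$$\Pr\big[\|Px\|^2>C_0(r+t)\|x\|^2/d\big]\le e^{-t}.\tag{2}$$

### 2.1 Features and Nonlinearity

A *feature* is a function $\sigma(v^\top x)$ with $\|v\|=1$ and $\sigma(0)=0$. The class $\mathcal F(n,L,\gamma)$ consists of the sums of at most $n$ features whose responses are $L$-Lipschitz and whose directions are *$\gamma$-separated*, meaning $\sin(v_i,v_j)\ge\gamma$ for $i\ne j$.

A response is *$\Delta$-nonlinear* if its uniform distance on $[-R,R]$ from every affine function is at least $\Delta$. We always take $\Delta\le LR$.

### 2.2 Learning Setup

An algorithm queries a function $f_\sim$ with $\|f_\sim-f\|_\infty\le\varepsilon$, where $f\in\mathcal F(n,L,\gamma)$. It has *reach* $\rho$ if all its queries lie in $B(\rho)$. It may be adaptive and randomized, and it must succeed with probability $0.9$. There are two tasks.

- **Identification**, with accuracy $\theta\le\gamma/10$. Output at most $n$ unit vectors. Each must be within sine $\theta$ of some $v_i$, and each $v_i$ with a $\Delta$-nonlinear response must be within sine $\theta$ of an output.
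- **Recovery**, with error $\alpha$. Output $\tilde f$ with $|\tilde f-f|\le\alpha$ on $B(R)$.

These are the tasks of [Liu25], where one parameter plays the roles of $\Delta$, $\theta$ and $\alpha$.

Replacing $f$ by $f(Rx)/(LR)$ divides the reach by $R$ and divides $\Delta,\alpha,\varepsilon$ by $LR$. **In all proofs we therefore take $L=R=1$.**

### 2.3 Main Results

**Theorem 1 (Lower bound).** For every $a\ge1$ there is $c>0$ with the following property. Suppose
$$n\ge1/c,\qquad d\ge\log_2n+1,\qquad 0<\gamma\le\tfrac12,\qquad n^{-a}\le\tfrac{\Delta}{LR}\le\tfrac15,\qquad \varepsilon=n^{-a}LR.$$

(a) There are two nonempty sums of features that agree within $\varepsilon$ on $B\big(c\frac{LR^2}{\gamma\Delta}\log n\big)$. All their features have the same $L$-Lipschitz, $\Delta$-nonlinear response. Their directions, taken together, number at most $n$ and are $\gamma$-separated.

(b) There is a distribution over $f\in\mathcal F(n,L,\gamma)$ and valid oracles, where $f$ has at least $n^{1/6}$ features and all are $\Delta$-nonlinear, such that the following holds for every $K\ge1/c$. An algorithm with reach $\rho^\star/K$ and at most $n^{cK^2}$ queries receives only zero answers with probability at least $1-1/n$. If it outputs at most $n$ unit vectors, then with probability at least $1-2/n$ each has inner product $O(\sqrt{\log n/d})$, in absolute value, with every feature direction.

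**Theorem 2 (Matching algorithm).** There is an absolute $C$ such that the following holds. Let $N\ge\max(3,n,d,1/\gamma,LR/\Delta,1/\theta)$ and $\varepsilon\le N^{-C}LR$. Identification can be solved in time $N^C$ with nonadaptive queries of reach
$$C\,\frac{LR^2}{\gamma\Delta}\sqrt{(d+\log N)\log N}.$$
The algorithm also recovers $f$ with error $Cn\Delta$, as a sum of at most $n+1$ features with $CnL$-Lipschitz responses.

**Corollary.** Suppose $d\ge\log_2n+1$, $\gamma\le1/2$, $\Delta\le LR/5$, and $d,1/\gamma,LR/\Delta,1/\theta\le n^{O(1)}$. With polynomially many queries and inverse-polynomial noise, identification is possible at reach $O(\rho^\star)$ and impossible at reach $o(\rho^\star)$.

**Theorem 3 (Nearby queries determine the function).** There is an absolute $C$ such that the following holds for every $\gamma\ge0$. Let $N\ge\max(3,n,d,LR/\alpha)$ and $\varepsilon\le N^{-C}LR$. With unbounded computation, $N^C$ queries of reach $CR(1+\sqrt{d/\log N})$ suffice for recovery by a member of $\mathcal F(n,L,\gamma)$.

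Conversely, if $\alpha<LR/2$, recovery at reach $\rho$ needs more than $\frac12e^{dR^2/(8\rho^2)}$ queries, even for $n=1$ and $\varepsilon=0$.

**Theorem 4 (Hardness with nearby queries).** Fix $b\ge10$ and $0<c\le1$. Let $L=R=1$, $d\le n$, $\gamma=1/n$ and $\alpha=n^{-b}$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with inverse-polynomial noise tolerance and reach $n^{-9}/\alpha$ solves recovery using at most $n+n^{1-c}$ features with $n^2$-Lipschitz responses.

**Remark.** For large $n$, Theorem 2 solves the problem in Theorem 4 at reach $n^3/\alpha$. Theorem 3 solves it inefficiently at reach $O(\sqrt n)$. Since $b$ is arbitrary, the exponent of $1/\alpha$ in Theorem 4 is optimal.

We do not determine the power of $n$, and Theorem 4 says nothing about unrestricted hypotheses. Our lower bounds are worst-case over Lipschitz responses, so a particular response such as ReLU may need less reach.

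## 3 Technical Overview

### 3.1 Hiding the Features

The response $(1-\cos\omega t)/\omega$ is $1$-Lipschitz and has nonlinearity of order $\omega$. A $\Delta$-nonlinear feature can therefore live at frequency $\omega\asymp\Delta$, where neighboring directions differ in frequency by only about $\gamma\Delta$.

A code of length $m\asymp\log n$ gives many separated directions in one cap of radius $O(\gamma)$. Suitable signs cancel $\Omega(m)$ orders of their Taylor expansions, so the sum is negligible out to radius $\Omega(m/(\gamma\Delta))$. Polynomially many queries have only an $O(\sqrt{\log n/d})$ fraction of their length in a random subspace of dimension $m+1$. Dividing the radius by this fraction gives $\rho^\star$.

### 3.2 Matching the Lower Bound

Every $\Delta$-nonlinear response has noticeable Fourier weight at some frequency $\Omega(\Delta)$. A Gaussian window of width $\sqrt{\log N}/(\gamma\Delta)$ separates such a frequency from all other features. We must find the frequency without widening the window.

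Restrict the gradient to the points $\sum_{k\le m}b_kg_k$, where $b\in\{\pm1\}^m$ and the $g_k$ are Gaussian. Each feature becomes a function on the Boolean cube. The Walsh spectrum of the frequency we seek has exponentially small overlap with that of any other feature, *even after taking absolute values*. Hence some Walsh coefficient is dominated by the feature we want. For $m=O(\log N)$ we can list all the coefficients.

### 3.3 Function Recovery

If $g$ is a short sum of Lipschitz features, the kernel $g(x_0+x-y)$ has approximately low rank, and its diagonal is $g(x_0)$. A low-rank kernel cannot be large on the diagonal and tiny off it. So two sums that differ at one point also differ on a noticeable fraction of Gaussian samples.

For hardness, we add rapidly oscillating *anchor* features to a quadratic form. A hypothesis must spend one feature on each anchor, but it may add a quadratic to that feature's response at no cost. Minimizing the number of remaining features is then a rank minimization problem, and we choose the anchors to make it NP-hard.

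### 3.4 Organization

Section 4 collects analytic estimates. Section 5 constructs the cancelling superposition, Section 6 gives the algorithm, and Section 7 gives the reduction. Section 8 deduces the theorems.

## 4 Properties of Functions

### 4.1 Gaussian Fourier Coefficients

**Fact 4.1** ([Liu25]). Let $x\sim\mathcal N(0,\ell^2I_d)$, let $v$ be a unit vector, and let $\tau$ have polynomial growth. Put $\psi(t)=\mathbb E_{z\sim\mathcal N(0,\ell^2)}[e^{-\mathrm itz}\tau(z)]$. Then
$$\mathbb E\big[e^{-\mathrm i\xi^\top x}\tau(v^\top x)\big]=\psi(v^\top\xi)\,e^{-\ell^2\|\xi\|^2\sin^2(\xi,v)/2}.$$

This holds because the components of $x$ along $v$ and in $v^\perp$ are independent.

### 4.2 Frequencies of a Nonlinear Response

Fix a real even Schwartz function $\varphi$ whose transform $\hat\varphi(t)=\int\varphi(z)e^{-\mathrm itz}dz$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For a small absolute constant $c_0$, set
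$$\omega=c_0\Delta,\qquad T=1/(c_0\Delta^2).$$

**Lemma 4.2.** Let $\tau:\mathbb R\to[-1,1]$ be $(2/\Delta)$-Lipschitz, let $\ell\ge1/\omega$, and define $\psi$ as in Fact 4.1. The function
$$p(z)=\frac{\ell}{\sqrt{2\pi}}\int_{\omega\le|t|\le T}\psi(t)\big(\hat\varphi(2t/T)-\hat\varphi(t/\omega)\big)e^{\mathrm itz}dt\tag{3}$$
satisfies $\|p\|_\infty=O(1)$ and
$$\big|(\tau(z)-\tau(0))-(p(z)-p(0))\big|\le\Delta/4\qquad(|z|\le1).\tag{4}$$
If $\max_{|z|\le1}|\tau(z)-\tau(0)|\ge\Delta/2$, then $|\psi(t)|\ge\Delta/(8\ell T)$ for some $t\in[\omega,T]$.

*Proof.* Let $w(z)=\tau(z)e^{-z^2/(2\ell^2)}$. It is bounded by $1$, it is $(3/\Delta)$-Lipschitz, and $\hat w=\sqrt{2\pi}\,\ell\psi$. Write $\varphi_s(z)=s\varphi(sz)$. Fourier inversion gives $p=w*\varphi_{T/2}-w*\varphi_\omega$, so $|p|\le2\|\varphi\|_1$. Moreover,
$$\max_{|z|\le1}|\tau-w|\le\frac1{2\ell^2},\qquad \|w-w*\varphi_{T/2}\|_\infty\le\frac{6}{\Delta T}\int|z\varphi(z)|\,dz,\qquad \|(w*\varphi_\omega)'\|_\infty\le\omega\|\varphi'\|_1.$$
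Each bound is $O(c_0\Delta)$, which proves (4) for small $c_0$.

Under the last hypothesis, (4) gives $\|p\|_\infty\ge\Delta/8$. Since $|\psi|$ is even, (3) gives $\|p\|_\infty\le\ell T\max_{[\omega,T]}|\psi|$. ∎

### 4.3 Point Values of a Sum of Features

**Lemma 4.3.** Let $g$ be a sum of $n$ features with $1$-Lipschitz responses. For every $x_0$, every $0<s\le1$ and every integer $k\ge1$,
$$|g(x_0)|\le\sqrt{3n}\,k^2\Big(\|g\|_{L^2(\mathcal N(x_0,s^2I))}+16nk^{-3}\Big).$$

*Proof.* Let $q$ round to the nearest multiple of $k^{-3}$ in $[-k,k]$. It takes at most $3k^4$ values, and $|z-q(z)|\le k^{-3}(\frac12+z^4)$. For a standard normal $z$, this error has $L^2$ norm at most $11k^{-3}$.

For independent $x,y\sim\mathcal N(0,I_d)$, define
$$\Phi(x,y)=\sum_i\sigma_i\Big(v_i^\top x_0+\tfrac s{\sqrt2}\big(q(v_i^\top x)-q(v_i^\top y)\big)\Big).$$
Then $\Phi(x,x)=g(x_0)$, and $\Phi$ is within $16nk^{-3}$ of $g(x_0+s(x-y)/\sqrt2)$ in $L^2$.

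Splitting each term according to the value of $q(v_i^\top x)$ gives $\Phi=\sum_{r\le D}a_r(x)b_r(y)$ with $D\le3nk^4$. By Gram–Schmidt we may take the $a_r$ orthonormal. Hence
$$|g(x_0)|=\Big|\sum_r\langle a_r,b_r\rangle\Big|\le\sqrt D\Big(\sum_r\|b_r\|_2^2\Big)^{1/2}=\sqrt D\,\|\Phi\|_2.\qquad∎$$

## 5 A Superposition That Cancels on a Large Ball

**Lemma 5.1.** There is a set $\mathcal C\subseteq\{\pm1\}^m$ of size at least $2^{0.18m}$, with pairwise Hamming distances at least $m/4$, and a map $\chi:\mathcal C\to\{\pm1\}$ such that $\sum_{z\in\mathcal C}\chi(z)Q(z)=0$ for every polynomial $Q$ of degree at most $m/40$.

*Proof.* Take a maximal subgroup $\mathcal C$ with the distance property, as in the Gilbert–Varshamov bound. Every $x$ is within distance $m/4$ of $\mathcal C$, since otherwise $\mathcal C\cup x\mathcal C$ would be a larger such subgroup. With $H_2$ the binary entropy, this gives $|\mathcal C|\ge2^{(1-H_2(1/4))m}\ge2^{0.18m}$.

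The group $\mathcal C$ has $|\mathcal C|$ pairwise orthogonal characters, all $\pm1$-valued. Each multilinear monomial restricts to one of them. There are at most $2^{H_2(1/40)m}\le2^{0.17m}$ such monomials of degree at most $m/40$. Let $\chi$ be a character that is the restriction of none of these. ∎

**Lemma 5.2.** Assume the hypotheses of Theorem 1. Set $m=\lfloor\log_2n\rfloor$, and define
$$\sigma(t)=\frac{1-\cos(5\Delta t)}{5\Delta},\qquad v_z=\Big(\sqrt{1-2\gamma^2},\ \gamma\sqrt{2/m}\;z\Big)\in\mathbb R^{m+1},\qquad g(y)=\sum_{z\in\mathcal C}\chi(z)\,\sigma(v_z^\top y).$$
Then $\sigma$ is $1$-Lipschitz and $\Delta$-nonlinear, and the $v_z$ are $\gamma$-separated unit vectors. With $\lambda=e^{-120a}/800$,
$$|g(y)|\le n^{-a}\qquad\text{whenever}\qquad\|y\|\le\frac{\lambda\log n}{\gamma\Delta}.$$

*Proof.* Clearly $|\sigma'|\le1$. The distance from $\sigma$ to the affine functions on $[-1,1]$ is at least
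$$\tfrac14\big|\sigma(1)-2\sigma(0)+\sigma(-1)\big|=\frac{1-\cos5\Delta}{10\Delta}\ge\Delta,$$
because $1-\cos t\ge0.4t^2$ on $[0,1]$.

For distinct codewords, $v_z^\top v_{z'}=1-4\gamma^2\operatorname{dist}(z,z')/m$ lies in $[0,1-\gamma^2]$. Therefore $\sin(v_z,v_{z'})\ge\gamma$.

Fix $y=(y_0,y')$ and let $k=\lceil m/40\rceil$. For large $n$ we have $k\ge(\log n)/40$. Expand $\sigma(v_z^\top y)$ to degree $k-1$ around $\sqrt{1-2\gamma^2}\,y_0$. The increment is linear in $z$, so Lemma 5.1 cancels the Taylor polynomial.

The increment has size at most $\sqrt2\gamma\|y\|$, and $|\sigma^{(k)}|\le(5\Delta)^{k-1}$. Using $k!\ge(k/e)^k$ and $|\mathcal C|\le n$,
$$|g(y)|\le\frac n\Delta\Big(\frac{20\gamma\Delta\|y\|}{k}\Big)^k\le n^{1+a}(800\lambda)^k\le n^{1-2a}\le n^{-a}.\qquad∎$$

## 6 Direction Finding Algorithm

### 6.1 Parameters and the Smoothed Gradient

Keep $\omega$ and $T$ from Section 4.2. For a large absolute constant $C_1$, set
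$$m=\lceil C_1\log N\rceil,\qquad \ell=\frac{\sqrt m}{\gamma\omega},\qquad \kappa=\frac{\Delta}{8\ell T},\qquad \beta=\min\Big(\theta,\frac{\kappa}{16n\ell T}\Big).$$
Each of $\ell,T,1/\kappa,1/\beta$ is $O(mN^{10})$, with a constant independent of $C_1$. By choosing $C_1$ large, we can thus make $e^{-\Omega(m)}$ smaller than any fixed product of their reciprocals and powers of $1/N$.

Let $\eta=\Delta/2$. Let $\bar\sigma_i$ be the convolution of $\sigma_i$ with $\mathcal N(0,\eta^2)$, and put $\tau_i=\bar\sigma_i'$. Then
$$|\sigma_i-\bar\sigma_i|\le\Delta/2,\qquad|\tau_i|\le1,\qquad|\tau_i'|\le2/\Delta.$$
Define $\psi_i$ and $p_i$ from $\tau_i$ as in Section 4.

Call $i$ *active* if $\max_{|z|\le1}|\tau_i(z)-\tau_i(0)|\ge\Delta/2$. If $i$ is inactive, then
$$|\sigma_i(z)-\bar\sigma_i(0)-\tau_i(0)z|<\Delta\qquad(|z|\le1).\tag{5}$$
So every $\Delta$-nonlinear feature is active.

The algorithm uses the smoothed gradient and its Fourier coefficients,
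$$H(x)=\sum_iv_i\tau_i(v_i^\top x),\qquad V(\xi)=\mathbb E_{x\sim\mathcal N(0,\ell^2I)}\big[e^{-\mathrm i\xi^\top x}H(x)\big].$$
Gaussian integration by parts gives $H(x)=\eta^{-1}\mathbb E[Z(f(x+\eta Z)-f(x))]$. A sample of this expression has norm at most $n\|Z\|^2$, and oracle noise changes it by at most $2\varepsilon\|Z\|/\eta$.

By Chebyshev's inequality, we can estimate $H(x)$ to any inverse-polynomial accuracy and failure probability from polynomially many queries, provided $\varepsilon$ is a small enough inverse polynomial. Since $\|H\|\le n$, the same holds for $V(\xi)$.

**Algorithm 1.**

1. Repeat $\lceil4\kappa^{-1}\log(100n)\rceil$ times:
   - Draw $G\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,\ell^2/m)$ entries.
   - Estimate $H(Gb)$ within $\zeta=\beta\kappa2^{-m/2}/4$ for all $b\in\{\pm1\}^m$.
   - Compute the $2^m$ vector-valued Walsh coefficients of the estimates. Add each nonzero one, normalized, to a candidate list.
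2. Fix a grid of $[\omega,T]$ with mesh $\kappa/(8n\ell)$. For each candidate $u$ and grid point $t$, estimate $V(tu)$ within $\kappa\beta/8$. If the estimate has norm at least $\kappa/2$, record the longer of its real and imaginary parts, normalized.
3. Output a maximal $(\gamma/2)$-separated subset of the recorded vectors.

In the rest of this section, we assume that all estimates have their stated accuracy.

### 6.2 Isolating a Feature in a Walsh Coefficient

For a function $h$ on $\{\pm1\}^m$, write $\hat h(S)=\mathbb E_b[h(b)\prod_{k\in S}b_k]$. Define
$$e_\xi(b)=e^{\mathrm i\xi^\top Gb},\qquad h_j(b)=\tau_j(v_j^\top Gb).$$
The Walsh coefficients of $H(Gb)$ are $\sum_j\hat h_j(S)v_j$.

**Lemma 6.1.** Let $q_0=(1+\cos\frac16)/2<1$. If $\|\xi-\xi'\|$ and $\|\xi+\xi'\|$ are both at least $\gamma\omega$, then
$$\mathbb E_G\sum_S|\hat e_\xi(S)|\,|\hat e_{\xi'}(S)|\le q_0^m.$$

*Proof.* Let $g_k$ be the columns of $G$. Then
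$$|\hat e_\xi(S)|=\prod_{k\in S}|\sin\xi^\top g_k|\prod_{k\notin S}|\cos\xi^\top g_k|.$$
Put $X=\xi^\top g_1$ and $Y=\xi'^\top g_1$. By independence, the expectation in the lemma is the $m$th power of
$$\mathbb E\big[|\cos X\cos Y|+|\sin X\sin Y|\big]=\mathbb E\max\big(|\cos(X-Y)|,|\cos(X+Y)|\big).$$

Each of $X\pm Y$ is a centered Gaussian of variance at least $1$. Its density $\phi$ is unimodal, so $\sum_{r\in\mathbb Z}\phi(y+r\pi)\le1/\pi+\max\phi<3/4$ for all $y$. It therefore lies within $1/6$ of $\pi\mathbb Z$ with probability at most $1/4$. With probability at least $1/2$ neither variable does, and then the maximum is at most $\cos\frac16$. ∎

**Lemma 6.2.** If $i$ is active, one repetition of Step 1 produces a candidate $u$ with $\sin(u,v_i)\le\beta$, with probability at least $\kappa/4$ over $G$.

*Proof.* By Lemma 4.2, choose $t\in[\omega,T]$ with $|\psi_i(t)|\ge\kappa$. Let $\xi=tv_i$ and
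$$O_j=\sum_S|\hat e_\xi(S)|\,|\hat h_j(S)|.$$
Parseval and Cauchy–Schwarz give $|\mathbb E_b\overline{e_\xi}h_i|\le O_i\le1$. For each fixed $b$ we have $Gb\sim\mathcal N(0,\ell^2I)$. Hence $\mathbb E_GO_i\ge|\psi_i(t)|\ge\kappa$.

Now let $j\ne i$. Multiply $\tau_j$ by the trapezoid that equals $1$ on $[-m\ell,m\ell]$ and vanishes outside $[-2m\ell,2m\ell]$, and call the product $\tau^\circ$. Then $\tau^\circ(z)=\int\mu(s)e^{\mathrm isz}ds$, where Cauchy–Schwarz and Plancherel give
$$\|\mu\|_1=O\big(\|\tau^\circ\|_2+\|(\tau^\circ)'\|_2\big)=O(\sqrt{m\ell}/\Delta).$$

Every point $sv_j$ is at distance at least $\gamma\omega$ from $\pm\xi$, so Lemma 6.1 applies to every frequency in this integral. Replacing $\tau_j$ by $\tau^\circ$ changes $h_j$ by a function whose squared $L^2$ norm on the cube has expectation at most $2e^{-m^2/2}$. Thus, for large $C_1$,
$$\mathbb E_GO_j\le O(\sqrt{m\ell}/\Delta)\,q_0^m+2e^{-m^2/4}\le\frac{\beta\kappa}{2n}.$$

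The variable $O_i-\beta^{-1}\sum_{j\ne i}O_j$ is at most $1$ and has mean at least $\kappa/2$. So it is at least $\kappa/4$ with probability at least $\kappa/4$. Since $\sum_S|\hat e_\xi(S)|\le2^{m/2}$, on this event some $S$ satisfies
$$|\hat h_i(S)|-\beta^{-1}\sum_{j\ne i}|\hat h_j(S)|\ge\kappa2^{-m/2}/4=\zeta/\beta.$$
The estimated coefficient at $S$ is then within $\beta|\hat h_i(S)|$ of the nonzero vector $\hat h_i(S)v_i$. ∎

### 6.3 Filtering the Candidates

**Lemma 6.3.** Every output of Algorithm 1 is within sine $\beta$ of some $v_i$, and distinct outputs correspond to distinct $i$. If $i$ is active and some candidate is within sine $\beta$ of $v_i$, then so is some output.

*Proof.* Suppose $\|\xi\|\ge\omega$, and let $v_j$ minimize $\sin(\xi,v_j)$. Every other direction has sine at least $\gamma/2$ with $\xi$. Fact 4.1 gives
$$\|V(\xi)-\psi_j(v_j^\top\xi)\,v_j\|\le ne^{-m/8}\le\kappa\beta/8.\tag{6}$$
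So a part recorded in Step 2 is within $\kappa\beta/4$ of the line through $v_j$, and it has norm at least $\kappa/(2\sqrt2)$. Its sine with $v_j$ is therefore at most $\beta$.

Let $i$ be active, with $|\psi_i(t^*)|\ge\kappa$ and $t^*\in[\omega,T]$. Let $u$ be a candidate within sine $\beta$ of $v_i$. For some grid point $t$, the vector $tu$ is within
$$\kappa/(8n\ell)+2\beta T\le\kappa/(4n\ell)$$
of one of $\pm t^*v_i$. The map $V$ is $n\ell$-Lipschitz, because $\|H\|\le n$. By (6), the estimate of $V(tu)$ has norm at least $3\kappa/4-\kappa\beta/4\ge\kappa/2$. Since $v_i$ is the direction nearest to $u$, a vector near $v_i$ is recorded.

Finally, $\beta\le\gamma/10$, so Step 3 keeps exactly one vector near each recorded direction. ∎

### 6.4 Recovering the Responses

**Lemma 6.4.** Suppose the output represents every active direction. With polynomially many further estimates of $V$ and one of $H(0)$, we can compute a sum of at most $n+1$ features, with $O(n)$-Lipschitz responses, that is within $O(n\Delta)$ of $f$ on $B(1)$.

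*Proof.* Let $u$ be the output near $v_i$. Reflecting $v_i$ and its response if necessary, assume $\|u-v_i\|\le2\beta$.

Estimate $u^\top V(tu)$ on the grid of Step 2, to the same accuracy. By (6) and the Lipschitz bound on $V$, the estimate at the nearest grid point is within $\kappa$ of $\psi_i(t)$ throughout $[\omega,T]$. Conjugation handles negative $t$. Substituting these values in (3) gives a real function $\tilde p_i$ with $\|\tilde p_i-p_i\|_\infty\le\ell T\kappa=\Delta/8$.

The response $\tilde\sigma_i(z)=\int_0^z(\tilde p_i(y)-\tilde p_i(0))\,dy$ is $O(1)$-Lipschitz and can be computed by quadrature. Integrating (4) gives
$$\sigma_i(v_i^\top x)=\tau_i(0)\,v_i^\top x+\tilde\sigma_i(u^\top x)+O(\Delta)\qquad(x\in B(1)).$$
For a direction that was not output, (5) gives the same formula with $\tilde\sigma_i=0$.

The linear terms sum to $H(0)^\top x$. An estimate of $H(0)$ within $\Delta$ supplies the last feature. ∎

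## 7 Hardness of Finding a Short Decomposition

We reduce from positive 1-in-3-SAT, which is NP-complete [Sch78]. Given a nonempty set of clauses on variables $z_1,\dots,z_{p-1}$, define
$$A(z)=z^\top Az=\sum_{\text{clauses }\{i,j,k\}}(z_i+z_j+z_k-z_0)^2.$$
The instance is satisfiable exactly when $A$ vanishes at some $z\in\{\pm1\}^p$, and we may take $z_0=1$. The sum $\|A\|_1$ of the absolute entries of $A$ lies in $[1,16p^3]$. By adding unused variables, we may assume that $p$ is large.

### 7.1 A Rank-One Gadget

Let $\mathcal Z$ be the set of sign vectors with $z_0=1$ and at most two entries equal to $-1$. We may assume $A\ge1$ on $\mathcal Z$, since otherwise we have found a solution.

Use coordinates $(z;a_1,b_1;a_2,b_2)$ on $\mathbb R^{p+4}$. The *anchors* are the $8|\mathcal Z|$ vectors
$$\big(z;\ \pm\sqrt{A(z)},\pm1;\ 0,0\big),\qquad\big(z;\ 0,0;\ \pm\sqrt{A(z)},\pm1\big)\qquad(z\in\mathcal Z).$$

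Let $M$ be the symmetric matrix of the quadratic form $b_1b_2$. Let $\mathcal A$ be the affine space of symmetric matrices $X$ satisfying

- (i) $X_{z_iz_i}=X_{b_1b_1}+X_{b_2b_2}$ for all $i$;
- (ii) $\sum_{i,j}A_{ij}X_{z_iz_j}=X_{a_1a_1}+X_{a_2a_2}$;
- (iii) $X_{a_1b_2}=X_{a_2b_1}=0$;
- (iv) $X_{b_1b_2}=1/2$.

Then $M\in\mathcal A$, and adding a multiple of $uu^\top$ for an anchor $u$ preserves $\mathcal A$.

**Lemma 7.1.** Let $z$ be a solution with $z_0=1$, and put $y=(z;0,\frac1{\sqrt2};0,\frac1{\sqrt2})$. Then $yy^\top=M+\sum_uc_uuu^\top$, where $u$ ranges over the anchors and $|c_u|\le p^2$.

*Proof.* Write $z(S)$ for the sign vector that is negative exactly on $S$, and let $z=z(U)$. Möbius inversion gives, for every polynomial $Q$ of degree at most two,
$$Q(z)=\sum_{S\subseteq U,\ |S|\le2}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Q(z(S'))=\sum_{z'\in\mathcal Z}\lambda_{z'}Q(z').$$
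The $\lambda_{z'}$ do not depend on $Q$, and $\sum|\lambda_{z'}|\le2p^2$. In particular, the $\lambda$-weighted sums of $1$, $z'$, $z'z'^\top$ and $A(z')$ are $1$, $z$, $zz^\top$ and $0$.

For $r\in\{1,2\}$ and signs $s,s'$, give the anchor over $z'$ with $(a_r,b_r)=(s\sqrt{A(z')},s')$ the coefficient $\lambda_{z'}(1+\sqrt2s')/8$. For fixed $r$, the weighted sum of the matrices $uu^\top$ has

- $zz$ block equal to $zz^\top/2$,
- $zb_r$ block equal to $z/\sqrt2$,
- $b_rb_r$ entry equal to $1/2$.

Its $a_ra_r$ entry is $\frac12\sum\lambda_{z'}A(z')=0$. The other entries involving $a_r$ vanish on summing over $s$. Adding both values of $r$ and the matrix $M$ gives $yy^\top$. ∎

**Lemma 7.2.** If the instance is unsatisfiable, every $X\in\mathcal A$ has two singular values greater than $\delta=1/(20\|A\|_1)$.

*Proof.* Otherwise $X$ is within $\delta$ of $\pm yy^\top$ in operator norm, and hence entrywise, for some real vector $y=(z;a_1,b_1;a_2,b_2)$. Put $r=b_1^2+b_2^2$.

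By (iv), $|b_1b_2|\ge1/4$, so $r\ge1/2$. By (iii), $|a_1|\le\delta/|b_2|\le4\delta|b_1|$, and likewise $|a_2|\le4\delta|b_2|$. Hence $a_1^2+a_2^2\le16\delta^2r$.

By (i), $|z_i^2-r|\le3\delta$ for all $i$. If $\bar z$ is the sign vector of $z$, it follows that $|z_iz_j-r\bar z_i\bar z_j|\le3\delta$ for all $i,j$. Now (ii) gives
$$rA(\bar z)\le16\delta^2r+(4\|A\|_1+2)\delta.$$
Thus $A(\bar z)\le0.04+0.6<1$. Since $A(\bar z)$ is a nonnegative integer, $\bar z$ is a solution, which is a contradiction. ∎

### 7.2 From the Gadget to a Sum of Features

Place $k=p^{\lceil10/c\rceil}$ copies of the gadget in orthogonal coordinate blocks. Let $\mathbf M$ be block diagonal with blocks $M$. Let $\mathcal A^{\oplus k}$ be the set of block-diagonal matrices whose blocks lie in $\mathcal A$. Set
$$n=k(8|\mathcal Z|+1),\quad d=k(p+4)\le n,\quad \alpha=n^{-b},\quad\rho=\frac{1}{n^9\alpha},\quad h=\frac1{4n\rho},\quad\nu=\frac1{20\alpha}.$$
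Write $\hat u=u/\|u\|$. Summing over all $n-k$ anchors, define
$$f_0(x)=h\,x^\top\mathbf Mx+10\alpha\sum_u\sin(\nu\,\hat u^\top x).$$
This function can be evaluated to any inverse-polynomial accuracy without knowing a solution.

**Lemma 7.3.** If the instance is satisfiable, $f_0$ agrees on $B(\rho)$ with a member of $\mathcal F(n,1,1/n)$.

*Proof.* Apply Lemma 7.1 in each block. Give $\hat y$ the response $h\|y\|^2\min(t^2,\rho^2)$, and give $\hat u$ the response
$$10\alpha\sin(\nu t)-h\,c_u\|u\|^2\min(t^2,\rho^2).$$
These $n$ features sum to $f_0$ on $B(\rho)$. All the vectors have squared norm at most $18p^3$, and $18p^5\le n$. So each response has Lipschitz constant at most $\frac12+2\rho hn=1$.

Two of these vectors in one block both have $z_0=1$, and they differ by at least $1/\sqrt2$ in another coordinate. The corresponding $2\times2$ minor shows that their sine is at least $1/(18\sqrt2p^3)\ge1/n$. Vectors in different blocks are orthogonal. ∎

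Put $\theta_0=20n^2\alpha$. A list of unit vectors *passes the test* if the following hold.

1. It has at most $n+n^{1-c}$ members.
2. Every anchor is within sine $\theta_0$ of a member. Match each anchor to the first such member, and call the unmatched members *spare*.
3. The span of $\{ww^\top:w\text{ spare}\}$ is within Frobenius distance $1/n$ of $\mathcal A^{\oplus k}$.

Distinct anchors get distinct members, since $2\theta_0<1/n$. For directions given as rational vectors up to scaling, the test takes polynomial time. Each comparison in Condition 2 involves one square root, and Condition 3 is a rational least-squares problem.

**Lemma 7.4.** If the instance is unsatisfiable, no list passes the test.

*Proof.* We have $n^c\ge p^{10}>n/k$. So the number of spare members is at most $k+n^{1-c}<2k$, and every matrix in their span has rank less than $2k$. By Lemma 7.2, every matrix in $\mathcal A^{\oplus k}$ has $2k$ singular values greater than $\delta\ge1/n$. Condition 3 therefore fails. ∎

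**Lemma 7.5.** Let $\tilde f$ be a sum of at most $n+n^{1-c}$ features with $n^2$-Lipschitz responses. If $|\tilde f-f_0|\le\alpha$ on $B(1)$, then its directions pass the test.

*Proof.* All expectations and $L^2$ norms below are over $x=Z/n$ with $Z\sim\mathcal N(0,I_d)$. By (1), $\|x\|>1$ has probability $e^{-\Omega(n^2)}$. Both functions are bounded by $n^{O(1)}(1+\|x\|^2)$. Therefore $\|\tilde f-f_0\|_2\le2\alpha$.

*Every anchor is matched.* Fix an anchor $u$, and let $J(g)=\mathbb E[e^{-\mathrm i\nu\hat u^\top x}g(x)]$. Since $\nu\theta_0=n^2$, Fact 4.1 shows that an $n^2$-Lipschitz feature with sine at least $\theta_0$ to $u$ contributes at most $ne^{-n^2/2}$ to $|J|$.

The quadratic part of $f_0$ contributes at most $n^{O(1)}e^{-\nu^2/(2n^2)}$. The sine along $u$ contributes $5\alpha(1-e^{-2\nu^2/n^2})$ in absolute value. Hence $|J(f_0)|\ge4\alpha$, and so $|J(\tilde f)|\ge2\alpha$. Some direction of $\tilde f$ must therefore be within sine $\theta_0$ of $u$.

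*The spare directions fit the quadratic.* Define the linear map
$$\mathcal H(g)=\frac{n^2}2\,\mathbb E\big[g(Z/n)(ZZ^\top-I)\big].$$
It sends $x^\top\mathbf Mx$ to $\mathbf M$. It satisfies $\|\mathcal H(g)\|_F\le n^2\|g\|_2$, because $Z^\top XZ$ has variance $2\|X\|_F^2$ for symmetric $X$. By independence of orthogonal components, it sends a feature with direction $w$ to a multiple $t_www^\top$. For an $n^2$-Lipschitz response, the norm bound gives $|t_w|\le n^3$.

Since $\|\tilde f-h\,x^\top\mathbf Mx\|_2\le12n\alpha$, we obtain
$$\Big\|\sum_wt_www^\top-h\mathbf M\Big\|_F\le12n^3\alpha.$$
Replacing each matched $w$ by its normalized anchor changes the sum by at most $\sqrt2n^4\theta_0\le29n^6\alpha$.

Now divide by $h$. Subtracting the anchor terms from $\mathbf M$ leaves a member of $\mathcal A^{\oplus k}$. The distance in Condition 3 is thus at most $30n^6\alpha/h=120/n^2\le1/n$. ∎

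## 8 Putting Everything Together

### 8.1 Proof of Theorem 1

Take $g$ and $\lambda$ from Lemma 5.2. Choose $c\le\lambda$ small enough that $4C_0c\le\lambda^2$ and that every $n\ge1/c$ is sufficiently large.

For (a), embed $\mathbb R^{m+1}$ in $\mathbb R^d$. Sum the features $\sigma(v_z^\top y)$ separately over $\chi(z)=1$ and over $\chi(z)=-1$. Both sums are nonempty because $\sum_z\chi(z)=0$, and their difference is $g$.

For (b), let $f(x)=g(Px)$, where $P$ is a uniform $(m+1)\times d$ matrix with orthonormal rows. This function has at least $2^{0.18m}\ge n^{1/6}$ features. The oracle returns $0$ when $|f(x)|\le\varepsilon$, and it returns $f(x)$ otherwise.

Fix the algorithm's randomness and consider its run on all-zero answers. The queries and outputs of this run do not depend on $P$. Apply (2) with $r=m+1\le2\log n$ and $t=(cK^2+1)\log n$. With probability at least $1-1/n$, every query $x$ of this run satisfies
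$$\|Px\|^2\le C_0\,\frac{cK^2+3}{K^2}\Big(\frac{\log n}{\gamma\Delta}\Big)^2\le\Big(\frac{\lambda\log n}{\gamma\Delta}\Big)^2.$$
On this event, Lemma 5.2 and induction on the queries show that the actual run is the all-zero run.

Finally, apply (2) with $t=2\log n$ to the outputs $u$ of that run. With probability at least $1-1/n$, they all satisfy $|u^\top P^\top v_z|\le\|Pu\|=O(\sqrt{\log n/d})$ for every $z$. ∎

### 8.2 Proof of Theorem 2 and the Corollary

By Lemma 6.2 and the number of repetitions, with probability at least $0.99$ the matrices $G$ yield a good candidate for every active direction. With probability at least $0.99$, all estimates are accurate. Lemmas 6.3 and 6.4 then give both guarantees. Since $2^m=N^{O(1)}$, the running time and the inverse noise tolerance are $N^{O(1)}$.

The Gaussian sample points used to estimate $V(\xi)$ do not depend on $\xi$, so all queries can be drawn in advance. Each query is marginally a centered spherical Gaussian with variance at most $\ell^2+\eta^2\le2\ell^2$. By (1) and a union bound, with probability $0.99$ they all have norm $O(\ell\sqrt{d+\log N})$. If they do not, the algorithm stops without querying. This proves Theorem 2.

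The upper bound in the Corollary is the case $N=n^{O(1)}$. For the lower bound, choose $a$ larger than the exponents governing the parameters, the number of queries and the noise. Apply Theorem 1(b) with the constant $K=\max(1/c,\sqrt{a/c})$. On all-zero answers the algorithm must output the empty list with probability $0.9$, because the empty sum belongs to the class. It therefore fails on the hard distribution. ∎

### 8.3 Proof of Theorem 3

Let $s=1/\sqrt{\log N}$ and $\mu_x=\mathcal N(x,s^2I)$. Let $g$ be a difference of two members of the class, so that $|g(x)|\le2n\|x\|$. Suppose $|g(x_0)|\ge\alpha$ for some $x_0\in B(1)$.

Apply Lemma 4.3 with $2n$ features and $k=\lceil200n^{3/2}/\alpha\rceil$. It gives $\mathbb E_{\mu_{x_0}}g^2\ge N^{-O(1)}$. The square of the density ratio $d\mu_{x_0}/d\mu_0$ equals $e^{\|x_0\|^2/s^2}\,d\mu_{2x_0}/d\mu_0$. By Cauchy–Schwarz,
$$(\mathbb E_{\mu_{x_0}}g^2)^2\le e^{1/s^2}\,\mathbb E_{\mu_{2x_0}}g^2\cdot\mathbb E_{\mu_0}g^2\le4Nn^2(4+d)\,\mathbb E_{\mu_0}g^2.$$
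Also $\mathbb E_{\mu_0}g^4\le48n^4d^2$. The Paley–Zygmund inequality now gives a number $q=N^{-O(1)}$, independent of $g$, with $\mu_0(|g|\ge q)\ge q$.

By (1), there is a radius $\rho=O(1+\sqrt{d/\log N})$ outside which $\mu_0$ has mass at most $q/2$. Draw the queries from $\mu_0$ conditioned on $B(\rho)$. Each then satisfies $|g|\ge q$ with probability at least $q/2$.

Discretizing the directions and the Lipschitz responses shows that the class contains a $(q/4)$-net of size $\exp(N^{O(1)})$ for the uniform norm on $B(\rho)$. Take $N^{O(1)}$ queries. With probability $0.9$, every net element that is $\alpha$-far from $f$ on $B(1)$ differs from $f$ by at least $q$ at some query.

If $\varepsilon\le q/4$, some net element agrees with all answers within $q/2$, and no $\alpha$-far element does. Output any element that agrees.

For the converse, let $f(x)=\pm\max(v^\top x-\frac12,0)$, with a uniform unit vector $v$ and a uniform sign. By (1), an algorithm with at most $\frac12e^{d/(8\rho^2)}$ queries sees only zeros with probability at least $1/2$, independently of the sign. The two signs differ by $1$ at $x=v$. So the algorithm fails with probability at least $1/4$. ∎

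### 8.4 Proof of Theorem 4

Given an instance of positive 1-in-3-SAT, run the supposed algorithm on sufficiently accurate values of $f_0$. Reject if it exceeds its time bound or its reach. Otherwise, accept exactly when its directions pass the test of Section 7.2.

If the instance is satisfiable, Lemma 7.3 shows that the answers are valid for a member of $\mathcal F(n,1,1/n)$. Lemma 7.5 then shows that we accept with probability at least $0.9$. If the instance is unsatisfiable, Lemma 7.4 shows that we never accept. Hence $\mathsf{NP}=\mathsf{RP}$. ∎
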